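# Computing the optimal cost of single-server job scheduling with identical setup times is EXP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single server that processes jobs of several types, with independent Poisson arrivals, exponential processing times and linear holding costs. Without setups, the $c\mu$-rule is optimal. We assume instead that every change of job type takes an exponential time with the same mean, which is the complete-graph case of the network model of Tian and Shone. With the number of job types part of the input, we prove that computing the optimal long-run average cost is EXP-hard. Hence no polynomial-time algorithm computes it, and this conclusion needs no complexity assumption. With unary data the problem is PSPACE-hard, so it has no fully polynomial approximation scheme unless P = PSPACE. Both results hold whether or not setups and processing can be interrupted. We also show that, unless EXP = PSPACE, optimal stationary policies cannot always be implemented by programs of polynomial length and workspace. The hard instances are heavily loaded, and the results do not exclude approximation to within a fixed percentage.

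*Keywords:* Job scheduling; polling systems; dynamic programming; computational complexity

## 1 Introduction

Sharing one server among parallel queues is a basic problem of stochastic scheduling. Suppose that type $i$ jobs arrive at rate $\lambda_i$, are processed at rate $\mu_i$ and cost $c_i$ per unit time in the system. If the server can change queues instantly, an optimal policy is found by sorting the products $c_i\mu_i$ (Buyukkoc et al. (1985)).

No comparable solution has been found when changing queues takes time. Hofri and Ross (1987) studied two queues, and Liu et al. (1992) proved optimality properties of serving the longest queue in symmetric systems. Duenyas and Van Oyen (1996) gave a partial characterization and an index heuristic for heterogeneous systems. Reiman and Wein (1998) and Hu et al. (2022) considered heavy traffic and long switchover times, respectively.

Our starting point is the work of Tian and Shone (2025), in which the server travels on a network and may interrupt any activity. Their $K$-stop index heuristics are optimal when the network is complete and the job types are homogeneous. For other systems they measure suboptimality by dynamic programming, which they could carry out for at most three job types. This raises two questions. Is there a fundamentally faster way to compute the optimal cost? Could a more elaborate index rule remain optimal for heterogeneous jobs, at least on complete graphs? We answer the first question negatively, and the second negatively unless EXP = PSPACE.

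The closest earlier result is that of Papadimitriou and Tsitsiklis (1999), who proved EXP-completeness for the control of closed queueing networks with many servers and routing decisions. Among deterministic problems, periodic maintenance scheduling is NP-hard (Bar-Noy et al. (2002)), while recurrent routing with deadlines (Ho and Ouaknine (2015)) and pinwheel scheduling (Fotakis et al. (2026)) are PSPACE-complete. In our system each job is processed once and leaves, there are no deadlines, and all distances are equal. We know of no earlier hardness result for this system, even at the level of NP.

The paper makes the following contributions:

- We prove that computing the optimal average cost on a complete graph is EXP-hard. The finite-buffer version used in dynamic programming is EXP-complete when the buffer size is given in binary.
- We prove PSPACE-hardness when all data, including the required accuracy, are given in unary.
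- We show that optimal stationary policies have no compact implementation in general, unless EXP = PSPACE. This covers index rules, look-ahead rules and neural networks of polynomial size and precision.

Our proof uses the interactive proofs of Lund et al. (1992), Shamir (1992) and Goldwasser et al. (2015), viewed as games against nature in the sense of Papadimitriou (1985). It also starts from the familiar Lagrangian bound for lot scheduling (Dobson (1987); Lan and Olsen (2006)). The new step is to build a system in which any policy close to that bound must execute a circuit, with fluctuations in one arrival stream supplying the random inputs.

Section 2 describes the model and states the results. Section 3 presents the reduction, Section 4 deduces the results from it, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

There are $d$ demand points, or *queues*, forming a complete graph. Jobs arrive at queue $i$ in an independent Poisson stream of rate $\lambda_i$. A server that remains at a non-empty queue $i$ completes jobs at rate $\mu_i$. Alternatively, it may attempt to move to another queue, which it does at rate $\tau$. It may revise its choice at any time. A state $\mathbf x$ consists of the server's position and the job counts $x_i$, and costs accrue at rate $f(\mathbf x)=\sum_i c_ix_i$. All parameters are positive rationals. We write $\rho_i=\lambda_i/\mu_i$ and always assume that $\rho=\sum_i\rho_i<1$.

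Following Tian and Shone (2025), we uniformize with step $\Delta=(\sum_i\lambda_i+\max\{\mu_1,\dots,\mu_d,\tau\})^{-1}$. For a policy $\theta$, possibly randomized and history-dependent, let

$$J_n^\theta(\mathbf x)=\frac1n\,\mathbb E_\theta\Big[\sum_{k=0}^{n-1}f(\mathbf x_k)\,\Big|\,\mathbf x_0=\mathbf x\Big],\qquad g_\theta(\mathbf x)=\liminf_{n\to\infty}J_n^\theta(\mathbf x),\qquad g^*=\inf_{\theta,\mathbf x}g_\theta(\mathbf x).$$

The continuous-time system is recovered by taking steps at the epochs of a Poisson process of rate $1/\Delta$. If $\Pi$ is Poisson with mean $T/\Delta$, then

$$\mathbb E\int_0^T f(\mathbf x(t))\,dt=\Delta\sum_{k\ge0}\mathbb P(\Pi>k)\,\mathbb E f(\mathbf x_k).\tag{1}$$

In particular, $g_\theta$ is at most the upper limit of the continuous-time average cost.

**Theorem 2.1 (Intractability.)** *Given a system on a complete graph with $\rho<1$, and positive rationals $\bar g\le2$ and $\gamma$, the problem of distinguishing $g^*\le\bar g$ from $g^*\ge\bar g+\gamma$ is*

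*(a) EXP-hard if numerators and denominators are written in binary;*

*(b) PSPACE-hard if they are written in unary.*

*Both statements remain true if interruptions of setups and processing are prohibited.*

**Corollary 2.2 (Computing the optimal cost.)** *The following hold for systems on complete graphs.*

*(a) There is a constant $a>0$ such that any algorithm computing $g^*$ to a requested number of binary places takes time at least $2^{\ell^a}$ on infinitely many inputs, where $\ell$ is the input length.*

*(b) There is no fully polynomial-time approximation scheme for $g^*$ unless P = PSPACE.*

*(c) Suppose that arrivals to a queue holding $M$ jobs are lost at no cost. With $M$ and all other data in binary, deciding whether the optimal average cost is at most $\bar g$ is EXP-complete.*

A cost can be hard to compute even when an optimal policy is simple, so policies need a separate statement. A *$(\gamma,M)$-implementation* is a program or circuit that agrees, on all states with at most $M$ jobs, with some deterministic stationary policy of average cost at most $g^*+\gamma$.

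**Corollary 2.3 (No compact policies.)** *Consider all triples consisting of a system on a complete graph, a rational $\gamma>0$ and an integer $M$.*

*(a) If every triple has a $(\gamma,M)$-implementation whose program length and workspace are polynomial in the binary length of the triple, then EXP = PSPACE.*

*(b) If every triple has a $(\gamma,M)$-implementation by a Boolean circuit of size polynomial in the unary length of the triple, then PSPACE equals the Merlin–Arthur class MA.*

Corollary 2.3 places no limit on the time spent finding the implementation. It therefore applies to policies obtained by arbitrarily long offline training.

## 3 The reduction

Fix a language in EXP or PSPACE. We call a word a *yes-input* if it belongs to the language, and a *no-input* otherwise. We convert the word into a game, the game into a problem about weighted sets, and that problem into a queueing system.

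### 3.1 A game against nature

In each round of a *circuit game*, a coin $\beta\in\{0,1\}$ is revealed and the player replies with a bit. A Boolean circuit maps the current state, the coin and the reply to a new state and a verdict, either pass or fail.

**Lemma 3.1.** *From the input word one can compute in polynomial time a circuit game and an integer $K\ge100$ with the following properties.*

*(a) For a yes-input, there is an initial state from which the player can pass forever, whatever the coins are.*

*(b) For a no-input and fair coins, the probability of passing the first $K-1$ rounds is at most $1/2$, for every initial state and strategy.*

*For a language in PSPACE, $K$ is polynomially bounded.*

*Proof.* Goldwasser et al. (2015) show that every language in P has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier uses logarithmic space and polynomial time. By padding, every language in EXP has such a proof with a polynomial-space, exponential-time verifier. Languages in PSPACE have such proofs with polynomial-time verifiers (Lund et al. (1992); Shamir (1992)).

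Let the state be the verifier's configuration together with a step counter. A round executes one step, which reads the coin, the reply or neither. Acceptance restarts the protocol. Rejection, or exceeding the verifier's time bound $T_V$, gives a fail. Perfect completeness yields (a). Any $2T_V+2$ consecutive passes contain a complete accepting execution beginning at the first restart, which yields (b). □

### 3.2 Executing the game by exchanging items

Let $I$ be a set of $m$ items with positive integer weights $w_i$ and total weight $W$. Let $B_p$, $p\in\mathbb Z_L$, be distinct integer targets. We say that $Y\subseteq I$ *has phase $p$* if its weight is $B_p$. Put $q=65$ and $\kappa=(2\pi)^{-1/2}$. A sequence of sets is an *exact run* if every set has a phase, any three consecutive phases are distinct, and $|Y_k\setminus Y_{k-1}|=q$ at every step.

**Lemma 3.2.** *From the circuit game one can compute in polynomial time such items and targets, with $L\ge8$ and $W$ polynomially bounded, together with an item $o$ and an integer $s$, so that the following hold.*

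*(a) Every set with a phase has $s$ elements. It contains a fixed item, the* anchor, *and none of $2s^2+1$ fixed* padding *items, each of which is heavier than every target.*

*(b) If $Y$ and $Y'$ have different phases, then $|Y'\setminus Y|\ge q$.*

*(c) For a yes-input, there is an online rule producing an infinite exact run in which $Y_k$ has phase $k \bmod L$. Whenever the phase is $0$, the rule accepts an arbitrary bit and makes $\mathbf 1\{o\in Y_k\}$ equal to it. In other phases this indicator depends only on the phase.*

*(d) For a no-input, let $Y_{-1},Y_0,\dots,Y_{KL}$ and $\eta_1,\dots,\eta_{KL}$ be adapted to a filtration $(\mathcal F_k)$. Suppose that, given $\mathcal F_{k-1}$, the variable $\eta_k$ has mean $0$, variance $1$ and a distribution function uniformly within $\sigma$ of the standard normal one. If the sets form an exact run with probability at least $1-\nu$, then*

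$$\mathbb E\sum_{k=1}^{KL}\eta_k\mathbf 1\{o\in Y_k\}\ge-\kappa K+\frac1{25K}-O\big(KL(\sqrt\nu+\sqrt\sigma)\big).$$

The proof is in Appendix A. To interpret (d), note that for a yes-input one can include $o$ in phase $0$ exactly when $\eta_k<0$. For normal variables this gives the value $-\kappa K$. For a no-input, exact runs fall short of this value by a definite amount.

### 3.3 The queueing system

Throughout, constants in $O(\cdot)$ are absolute. We use large absolute integers $C_1$, $C_2$ and $C_0$, chosen in that order. Set

$$\Omega=(C_0KLmW)^{10},\qquad \varepsilon=\Omega^{-2},\qquad b=\Omega^{-30},\qquad \tau=\Omega^{100},\qquad N=\Omega^8,$$

$$r=b\lfloor\sqrt2/b\rfloor,\qquad P=2+Nr,\qquad u=P^{-3},\qquad g_0=\frac{2N+m+4}{P}.$$

The system has a *home* queue $H$, a *reservoir* $R$ and $m+2L$ *small queues*. Each small queue has a size $a_i$ and a period $P_i$:

- Each item $i\in I$ gives a *data queue* with $a_i=\varepsilon w_i$ and $P_i=P$.
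- Each phase $p$ gives a *primary driver* of size $1-\varepsilon(W-B_p)$ and a *secondary driver* of size $1-\varepsilon B_p$, both with period $LP$.

The parameters are given below. In each row, the remaining rate is determined by $\rho_i=\lambda_i/\mu_i$.

| Queue | Load $\rho_i$ | Given rate | Holding cost $c_i$ |
|---|---|---|---|
| $H$ | $1-b$ | $\mu_H=\Omega^{200}$ | $2/(\mu_Hb)$ |
| $R$ | $b(1-2/P)-(g_0+b)/\tau$ | $\mu_R=\Omega^{200}$ | $\Omega^{-C_1}$ |
| small, $i\ne o$ | $ba_i/P_i$ | $\lambda_i=\Omega^{100}$ | $2/(\lambda_iP_i^2)$ |
| $o$ | $ba_o/P$ | $\lambda_o=\Omega^2P$ | $2/(\lambda_oP^2)$ |

Every parameter is a ratio of integers bounded by $\Omega^{O(1)}$. Since $\sum_i a_i/P_i=2/P$, we have

$$1-\rho=(g_0+b)/\tau.\tag{2}$$

For a small queue put $\sigma_i=(\lambda_iP_i)^{-1/2}$. Thus $\sigma_o=1/(\Omega P)$, while $\sigma_i\le\Omega^{-50}$ for $i\ne o$. The next identity separates the cost of a small queue into a fluid term and a fluctuation term.

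**Lemma 3.3.** *Consider an interval between two stopping times whose length $G$ satisfies $\mathbb EG^2<\infty$. Let $A(t)$ count the arrivals at a small queue $i$ in its first $t$ time units, and let $\xi=\sigma_i(A(G)-\lambda_iG)$. Then $\mathbb E\xi^2=\mathbb EG/P_i$ and*

$$\mathbb E\Big[c_i\int_0^GA(t)\,dt\Big]=\mathbb E\big[(G/P_i)^2+2\sigma_i\xi\,(G/P_i-1)\big].$$

*Proof.* The process $\tilde A(t)=A(t)-\lambda_it$ is a martingale with predictable variation $\lambda_it$, which gives the first claim. For the second, write $\int_0^G\tilde A\,dt=(G-P_i)\tilde A(G)-\int_0^G(t-P_i)\,d\tilde A$. The last integral has mean zero. □

The design can be explained informally as follows. The reservoir is almost free to hold, but its load restricts the server to about $g_0$ moves per unit time. If each move is priced at one, the cost becomes a constant plus a sum of squares. These squares favor visiting queue $i$ every $P_i$ time units, on trips whose sizes add up to one. The data queues must then be divided between two trips, and the drivers force this division to change in every period. Each change displaces a visit in time, so the cheapest schedules are exact runs. Finally, the fluctuation term rewards delaying the visit to $o$ when that queue is unusually short.

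For a yes-input we use the following policy, after first emptying the home queue.

**Reference policy (period $k$)**

1. Choose $Y_k$ by Lemma 3.2(c). In phase $0$, supply the bit $\mathbf 1\{x_o<\lambda_oP\}$.
2. Visit the primary driver of the current phase and the queues in $I\setminus Y_k$. At each, process the jobs that were present when the trip began. Return home and empty the home queue.
3. Do the same for the secondary driver and the queues in $Y_k$.
4. Repeat $N$ times: move to $R$, stay until its rate-$\mu_R$ processing clock has rung $\mu_Rbr$ times, return home and empty the home queue.

Rings at an empty reservoir count in step 4. In the uniformized model they can be generated by randomization at self-transitions. This policy never interrupts a setup or a job. Define

$$g_1=g_0+2qu-\frac{2\kappa u}{L\Omega},\qquad \gamma=\frac{u}{100K^2L\Omega}.$$

**Proposition 3.4.** *For a yes-input, the reference policy has average cost at most $g_1+\gamma$ from every initial state.*

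**Proposition 3.5.** *There is an integer $n\le\Omega^{O(1)}$, computable in polynomial time, such that for a no-input $J_n^\theta(\mathbf x)\ge g_1+6\gamma$ for every policy $\theta$ and every state $\mathbf x$.*

These propositions are proved in Appendices B and C.

## 4 Proofs of the main results

*Proof of Theorem 2.1.* Choose a rational $\bar g$ within $\gamma/2$ of $g_1+2\gamma$, with denominator at most $\Omega^{O(1)}$. It is close to $\sqrt2$. For a yes-input, $g^*\le\bar g$. For a no-input, applying Proposition 3.5 conditionally to successive blocks of $n$ steps gives $g^*\ge\bar g+3\gamma$.

The construction takes polynomial time because $\log\Omega$ is polynomially bounded. For a language in PSPACE, $\Omega$ itself is polynomially bounded. Prohibiting interruptions preserves the lower bound and leaves the reference policy admissible. □

*Proof of Corollary 2.2.* Part (a) follows from Theorem 2.1(a) and the time hierarchy theorem. Part (b) follows from Theorem 2.1(b), since $\bar g\le2$.

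For (c), the finite model has exponentially many states and can be solved by linear programming. For hardness, take

$$M=n+\lceil 2n/\min_ic_i\rceil.\tag{3}$$

Losing arrivals cannot increase the optimal cost, since a policy may simulate the lost jobs. From a state with $f(\mathbf x)\le2n$, no loss occurs within $n$ steps. From any other state, $J_n^\theta(\mathbf x)>2$. Thus the bounds of both propositions hold in the finite model. □

*Proof of Corollary 2.3.* Take $M$ as in (3). For a yes-input, the implemented policy has average cost at most $\bar g+\gamma$. By stationarity, some state $\mathbf x$ then has $J_n^\theta(\mathbf x)\le\bar g+2\gamma$. This forces $f(\mathbf x)\le2n$, so at most $M$ jobs are present during those $n$ steps. For a no-input, every program and initial state give a value of at least $\bar g+3\gamma$. Here an invalid or missing output is read as an instruction to stay.

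For (a), enumerate all programs and initial states of the permitted sizes. Each $J_n^\theta$ can be evaluated to within $\gamma/3$ in polynomial space, by recursively squaring the transition matrix and recomputing entries when needed. This decides the language in polynomial space. For (b), start from a language in PSPACE, so that $n$, $M$ and $1/\gamma$ are polynomially bounded. Merlin supplies the circuit and the state, and Arthur estimates $J_n^\theta$ by simulation. □

## 5 Conclusions

A common exponential setup time changes the single-server problem from one solved by sorting into one whose optimal cost provably cannot be computed in polynomial time. Network structure is not needed for this. The complete graph, on which Tian and Shone (2025) solve the homogeneous problem by an index rule, already suffices when job types differ.

Our instances have many job types, widely separated rates and loads close to one. The gap is exponentially small in Theorem 2.1(a) and inverse polynomial in Theorem 2.1(b). We have not shown hardness at a fixed load or for a fixed relative error, and we have not proved a matching upper bound for unlimited buffers.

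## Appendix A. Proof of Lemma 3.2

**Gates.** Write the circuit as a list of gates, each a relation on at most three wires with at most two outputs. The first gate has no inputs and outputs the coin $\beta$. The second similarly outputs the reply. The others are NAND, copy, identity and discard gates, and a gate whose only permitted input is "pass". Every wire is the output of one gate and the input of one other gate. The list is read cyclically, with state wires produced in one round and consumed in the next. Using identity gates, arrange that each state wire is consumed earlier in the list than it is produced.

**Items.** Items are arranged in groups and carry vector labels, with one coordinate for each wire. Wire $j$ has groups $j^+$ and $j^-$. Each contains one item for each value $t\in\{0,1\}$, with label $t\mathbf e_j$ in $j^+$ and $-t\mathbf e_j$ in $j^-$. A gate has a group containing one item for each permitted tuple $(t_j)$, with label

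$$\sum_{j\text{ input}}t_j\mathbf e_j-\sum_{j\text{ output}}t_j\mathbf e_j .$$

A gate is executed by four changes to the current set:

1. Insert all items in the gate's group and in the groups of its output wires.
2. Remove those items.
3. Insert the gate item for the actual tuple and the $j^+$ items for its output values. Remove the $j^+$ items of its inputs.
4. Insert the $j^-$ items for the output values. Remove the gate item and the $j^-$ items of the inputs.

The $L$ phases are the positions between steps in one round. Phase $0$ follows step 3 of the first gate, and $o$ is that gate's item for $\beta=1$.

Next add *dummies*: singleton groups with label zero, scheduled to be present in prescribed phases. Each step so far has at most 16 insertions and 16 removals, and we raise both numbers to 32. The missing insertions and removals have equal totals, and each step lacks between 16 and 32 of each. Since $L\ge8$, Hall's theorem pairs each missing insertion with a missing removal at a different step. Each pair defines a dummy. Also add, for each $p$, 33 dummies present exactly in phases $p$ and $p+1$. Every step now has $q=65$ insertions and $q$ removals, so the scheduled number $s_0$ of items is constant.

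Let $\mathbf v_i$ consist of the label of item $i$ and the indicator vector of its group. Let $\mathbf b_p$ consist of the scheduled label sum and group counts in phase $p$. The scheduled label sum is zero, except after a step 1, when it is the sum of the labels just inserted. Any correct execution has vector sum $\mathbf b_p$ in phase $p$. The group counts of adjacent phases are at $\ell^1$-distance $2q$. Those of other distinct phases are at distance at least $4\cdot33>2q$.

**Weights.** Consider the non-zero vectors of the form $\sum\pm\mathbf v_i-(\mathbf b_{p'}-\mathbf b_p)$, where the sum has at most $2q$ terms. There are polynomially many. Choose an integer vector $\mathbf h$ orthogonal to none of them, one coordinate at a time. Each vector excludes at most one value, at its last non-zero coordinate, so the entries of $\mathbf h$ are polynomially bounded.

Take an integer $W_0>2(\sum_i|\mathbf h\cdot\mathbf v_i|+\max_p|\mathbf h\cdot\mathbf b_p|)$ and set

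$$w_i=W_0+\mathbf h\cdot\mathbf v_i,\qquad B_p=s_0W_0+\mathbf h\cdot\mathbf b_p .$$

The targets are distinct, and a set of weight $B_p$ has $s_0$ elements. Add an anchor heavier than all these items together, and add its weight to every target. Put $s=s_0+1$ and add the padding items. This proves (a).

Suppose that $Y$ and $Y'$ have phases $p\ne p'$ and $|Y'\setminus Y|\le q$. By the choice of $\mathbf h$, their vector sums differ by exactly $\mathbf b_{p'}-\mathbf b_p$. The group counts then show that the phases are adjacent and $|Y'\setminus Y|=q$. They also show that each group undergoes exactly its scheduled number of insertions or removals, and no other change. This proves (b). Executing a winning strategy proves (c).

**Proof of (d).** In an exact run the phases move in one direction, which is known at time $0$. For each group, the difference between its actual and scheduled counts is constant along the run. For wire and gate groups this difference is zero, because step 1 changes the count by the size of the whole group. Hence $y_k=\mathbf 1\{o\in Y_k\}$ is determined by the phase, except in phase $0$.

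The label equations for steps 3 and 4 say that the items of each wire agree with the tuples chosen at both its ends. A forward run is therefore a play of the game in which all completed rounds pass, and whose coins are the $K$ values of $y_k$ in phase $0$. In a backward run, the value of $y_k$ in phase $0$ is already determined by the wire $\beta$ in $Y_{k-1}$.

Predict the direction and all phases from $Y_{-1}$ and $Y_0$, arbitrarily if these do not have adjacent phases. At every index other than a predicted forward entry into phase $0$, replace $y_k$ by the $\mathcal F_{k-1}$-measurable value just described. This changes the expected sum by at most $KL\sqrt\nu$, and the replaced terms have mean zero. Given a backward prediction, the conditional expectation is now zero, which exceeds the claimed bound.

Given a forward prediction, $K$ terms remain. Writing $\eta^-=\max\{-\eta,0\}$, each equals

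$$\eta_ky_k=-\eta_k^-+|\eta_k|\,\mathbf 1\{y_k\ne\mathbf 1\{\eta_k<0\}\}.$$

The conditional mean of $\eta_k^-$ is within $\int_0^\infty\min\{\sigma,t^{-2}\}\,dt=2\sqrt\sigma$ of $\kappa$. Each bit $\mathbf 1\{\eta_k<0\}$ is conditionally within $\sigma$ of fair. The initial game state is determined before the first bit, and each reply is determined before the next bit. By Lemma 3.1(b) and backward induction, the probability that the run is exact and matches all $K$ bits is at most $1/2+K\sigma$.

The probability that one of these $K$ variables has $|\eta_k|<1/(10K)$ is at most $0.08+2K\sigma$. Thus the mismatch terms have conditional expectation at least

$$\frac{0.42-3K\sigma-\mathbb P(\text{run not exact}\mid\mathcal F_0)}{10K}.$$

Taking expectations proves (d). □

## Appendix B. Proof of Proposition 3.4

We work in continuous time and write $\|\cdot\|$ for the $L^4$ norm. A *cycle* consists of a trip, including all its setups, and the following clearance of the home queue. Denote the trip's duration by $bt$ and the cycle's length by $t'$.

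**Timing.** An $M/M/1$ busy period at $H$ has mean $1/(\mu_Hb)$ and $j$th moment $O(\mu_H^{-j}b^{1-2j})$ for $j\le4$. Hence $\mathbb Et'=\mathbb Et$ and $\|t'-t\|=O(\Omega^{-70})(1+\|t\|)$. For a reservoir trip, $\|t-r\|=O(\Omega^{-70})$.

For a trip that visits a small queue $i$, let $G_i$ be the time between its start and the start of the previous trip that visited $i$. Burkholder's inequality, applied to arrivals and processing times, gives

$$\Big\|t-\sum_{i\text{ visited}}a_iG_i/P_i\Big\|=O(\sigma_o)\Big(1+\max_i\|G_i/P_i\|\Big).$$

If all cycles had their nominal lengths $1$ and $r$, a driver would have $G_i=LP$. A data queue would have $G_i=P+y_{i,k}-y_{i,k-1}$, where $y_{i,k}=\mathbf 1\{i\in Y_k\}$. Let $E_k$ be the largest of $\|t-1\|$ and $\|t'-1\|$ over the first two cycles of period $k$. These norms are finite. Since $\varepsilon W/P\le\sigma_o$, after the first $L$ periods we have

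$$E_k\le O(\sigma_o)+O(1/P)\max_{k-L\le j\le k}E_j .$$

Therefore $\limsup_kE_k=O(\sigma_o)$. For large $k$, every data queue satisfies

$$\|G_i-P-y_{i,k}+y_{i,k-1}\|=O(\sigma_o),\tag{4}$$

and every driver satisfies $\|G_i/P_i-1\|=O(\sigma_o/P)$.

A period contains $2N+m+4$ setups, of total mean duration $S=g_0P/\tau$. Its stays at the reservoir have total mean duration $Nbr$. Put $\rho'=\rho-\rho_R$, so that $1-\rho'=Nbr/P$. The workload $V=\sum_{i\ne R}x_i/\mu_i$ has bounded mean at the starts $T_k$ of periods. Conservation of this work therefore gives, in mean,

$$T_k/k\to\bar P:=\frac{Nbr+S}{1-\rho'}=P+O(\Omega^{-60}).\tag{5}$$

**The home queue.** Let $Z=x_H/(\mu_Hb)$. The cost rate is $2Z$, and $Z$ has drift $-1+b^{-1}\mathbf 1\{H\text{ is not being processed}\}$. Dynkin's formula for $Z^2$ shows that a cycle has expected cost $\rho_H\mathbb Et^2+O(\Omega^{-140})$.

Use $t^2=(t-1)^2+2t-1$ for the first two trips and $t^2=(t-r)^2+2rt-r^2$ for the others. By (5), the values of $t$ in a period sum to $\bar P$ on average. The mean home cost per period is thus at most $2+2N+O(\sigma_o^2)$.

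**The small queues.** Apply Lemma 3.3 to the intervals $G_i$. The extra cost of holding jobs during the trip that processes them is $O(b)$ per visit. By (5), the long-run mean of $G_i/P_i$ is $\bar P/P$. Exactly $2q$ data queues change sides in each period. By (4), the terms $(G_i/P_i)^2$ therefore contribute $m+2+2q/P^2+O(\sigma_o^2)$ per period. The fluctuation terms for $i\ne o$ are absorbed in this error.

The fluctuation term for $o$ is $2\xi(G_o-P)/(\Omega P^2)$. The value $y_{o,k-1}$ is known when the interval starts, and so is $y_{o,k}$ outside phase $0$. Their products with $\xi$ have mean zero.

In phase $0$ we have $y_{o,k}=\mathbf 1\{\xi'<0\}$, where $\xi'=\sigma_o(x_o(T_k)-\lambda_oP)$. Both $\xi$ and $\xi'$ are within $O(P^{-1/2})$, in $L^2$, of the standardized number of arrivals in the first $P$ time units of the interval. That number is Poisson with mean $\sigma_o^{-2}$. The Berry–Esseen theorem, integrated as in Appendix A, gives $\mathbb E[\xi y_{o,k}]=-\kappa+O(\Omega^{-4})$.

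Excluding the reservoir, the mean cost per period is consequently at most

$$2N+m+4+\frac{2q}{P^2}-\frac{2\kappa}{L\Omega P^2}+O(\sigma_o^2)=Pg_1+O(\sigma_o^2).$$

The period costs are bounded in $L^2$. Also, $T_k$ dominates a sum of independent, identically distributed reservoir cycles, so $\mathbb P(T_k<kP/2)$ decays exponentially. These facts and (5) justify dividing by $\bar P$. The resulting time-average cost is at most $g_1+O(u/\Omega^2)$.

**The reservoir.** Define

$$Q=S\cdot(\text{fraction of this period's reservoir rings completed})-\tau^{-1}(\text{setups completed in this period}).$$

Then $|Q|\le S$, and $Q$ returns to zero in each period. Let

$$\alpha=\frac{Nbr}{Nbr+S},\qquad U=\frac{x_R}{\mu_R}+\alpha(V+Q).$$

During a setup, or while any job is being processed, $U$ has drift $\rho_R-\alpha(1-\rho')\le-b/\tau$. While the server waits at an empty reservoir, the drift is larger by one, but then $U\le V+S$.

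The jump rates and jump sizes of $U$ are at most $\Omega^{O(1)}$. So is the time average of $\mathbb EV$, by the cost bound above. Dynkin's formula for $U^2$ now bounds the time average of $\mathbb Ex_R$ by $\Omega^{O(1)}$, with an exponent independent of $C_1$. For large $C_1$ the reservoir costs at most $b$. The total is at most $g_1+\gamma$, and (1) transfers this bound to the uniformized model. □

## Appendix C. Proof of Proposition 3.5

Fix a no-input, an initial state and a non-anticipating policy. We first prove that, for $T=\Omega^{C_2}$,

$$\mathbb E\int_0^Tf(\mathbf x(t))\,dt\ge(g_1+7\gamma)T.\tag{6}$$

We may assume that the left side is at most $(g_0+2qu)T$.

**Step 1: The budget for moves.** Some $T'\in[(1-b)T,T]$ has $\mathbb Ef(\mathbf x(T'))\le2/b$. Let $\hat g$ be the expected average cost on $[0,T']$, so that $\hat g\le g_0+2qu+O(b)$. Angle brackets will denote the expected sum of a quantity over the indicated objects in $[0,T']$, divided by $T'$.

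For large $C_2$, we have $\mathbb Ex_i(T')/(\mu_iT')\le b/(d\tau)$ for every $i$. The expected fraction of time spent processing $i$ is therefore at least $\rho_i-b/(d\tau)$. By (2), the fraction spent not processing is at most $(g_0+2b)/\tau$, so the expected rate of moves is at most $g_0+2b$. Similarly, the fraction spent away from $H$ is at most $2b$, and the fraction spent processing a small queue $i$ is at most $2\rho_i$.

In this appendix a *trip* is a maximal interval during which the server is away from $H$. A *gap* of a small queue is a maximal interval during which the server is away from that queue. Put $v_*=\sqrt2$ for a trip that visits $R$, and $v_*=1$ otherwise. Counting moves into each queue, with $O(d)$ boundary terms, gives

$$\langle v_*^2\rangle_{\rm trips}+\langle1\rangle_{\rm gaps}\le g_0+O(b).\tag{7}$$

**Step 2: A sum of squares.** Again let $Z=x_H/(\mu_Hb)$. For a trip, let $z$ be the initial value of $Z$ and $v$ its increase. Let $bt$ be the trip's duration, and let $bt_I$ and $bt_R$ be the times spent processing small queues and the reservoir. Define its *error* as

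$$\zeta=|v-t|+|t-t_I-t_R|+|\text{martingale increment of }Z\text{ over the next stay at }H|.$$

The martingale part of $Z$ has variation rate $O(\Omega^{-140})$. Step 1 and the Cauchy–Schwarz inequality give $\langle\zeta\rangle_{\rm trips}=O(b)$.

Let $\varphi(z)=z^2$ for $z\le2$ and $\varphi(z)=4z-4$ for $z>2$. While the server is at $H$, the drift of $Z$ is at least $-1$. By convexity, the drift of $\varphi(Z)$ is then at least $-2Z$. The average home cost is thus at least $\langle\varphi(z+v)-\varphi(z)\rangle_{\rm trips}-O(b)$. Define the *defect* of a trip by

$$\mathcal D=\varphi(z+v)-\varphi(z)+v_*^2-2v_*v+\tfrac12t_I\mathbf 1\{\text{the trip visits }R\}.$$

It is non-negative, because $\varphi(z+v)-\varphi(z)\ge\varphi(v)\ge2v_*v-v_*^2$.

For a gap of queue $i$ that has length $G$ and starts with $z\lambda_iP_i$ jobs present, define

$$\mathcal D=(G/P_i-1)^2+2zG/P_i .$$

By Lemma 3.3, in expectation, the cost of queue $i$ during the gap plus one equals $\mathcal D+2G/P_i+2\sigma_i\xi(G/P_i-1)$.

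Step 1 gives $\langle t_R\rangle\ge1-2/P-O(b)$ and $\langle t_I\rangle\ge2/P-O(b)$, and also $\langle G\rangle_i\ge1-2b$ for the gaps of each small queue. Moreover,

$$2\sqrt2\,(1-2/P)+4/P+\sum_i2/P_i=2g_0+O(b).$$

Adding the cost bounds and using (7), we obtain

$$\hat g\ge g_0+\langle\mathcal D\rangle+\sum_i2\sigma_i\langle\xi(G/P_i-1)\rangle_i-O(b).$$

Since $\langle\xi^2\rangle_i\le1/P_i$, the term for $o$ has absolute value at most $(2/\Omega)\sqrt{u\langle\mathcal D\rangle}$. The other terms total at most $2d\,\Omega^{-50}\sqrt{\langle\mathcal D\rangle}$ in absolute value. Consequently,

$$\langle\mathcal D\rangle\le(2q+O(1/\Omega))u,\tag{8}$$

$$\hat g\ge g_0+\langle\mathcal D\rangle+\frac{2u}{\Omega}\,P\langle\xi(G-P)\rangle_o-O(b).\tag{9}$$

**Step 3: Regular windows.** Define the *error* $\zeta$ of a gap by writing the processing time in the following visit as

$$b\,[\,a_i(z+G/P_i-z')+\zeta\,],$$

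where $z'$ belongs to the next gap. By conservation of jobs, $\zeta$ is the sum of two terms. The first is $a_i/P_i$ times the visit's duration, and these terms have total rate $O(b)$. The second is a martingale increment. Its squares have rate at most $3a_i^2\sigma_i^2/P_i$, which sums over $i$ to $O(u/\Omega^2)$.

Put $\delta=\Omega^2/P$. Call a trip or gap *regular* if $\mathcal D\le\delta^2$, $|\zeta|\le\delta$, and it is neither the first nor the last for its queue. By (8) and Markov's inequality, irregular objects occur at rate $O(u/\delta^2)$. The definitions give

$$|v-v_*|\le\delta,\quad t\le2,\quad z\le\delta^2\qquad\text{for regular trips},$$

$$|G-P_i|\le\delta P_i,\quad z\le\delta^2\qquad\text{for regular gaps}.$$

For the first bound on $z$, note that $\varphi(z+v)-\varphi(z)-\varphi(v)$ is non-decreasing in $z$ and equals $2zv$ when $z+v\le2$. The stay at $H$ between two regular trips lasts at least $1-3\delta$, because the drift of $Z$ is at least $-1$.

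Divide $[0,T']$ into windows of length $T_w=(\Omega^2+30)P$, discarding the remainder. Call a window *regular* if every trip and gap meeting it is regular. A gap meets at most $4+\mathcal D$ windows, and a trip meets at most $2+bt/T_w$. The expected fraction of irregular windows is therefore

$$O(T_wu/\delta^2)+O(b)=O(\Omega^{-2}).\tag{10}$$

**Step 4: The schedule in a regular window.** Consider times at least $P$ from the ends of the window. Every visit to a small queue $i$ has processing time $b(a_i+O(\delta))$, and no small queue is visited twice in a trip. A reservoir trip has $t_I\le2\delta^2$, so it visits no small queue.

On any other trip, the sizes of the visited queues sum to $1+O(d\delta)$. The sizes and the number $1$ are multiples of $\varepsilon$, and $d\delta=O(\varepsilon/\Omega)$, so the sum is exactly one. The data queues have total size at most $1/\Omega$, so the trip visits exactly one driver. Call the trip *primary* or *secondary* accordingly.

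If the driver belongs to phase $p$, then the data queues omitted by a primary trip form a set of phase $p$. So do the data queues visited by a secondary trip. By Lemma 3.2(a), the primary trips are precisely those visiting a fixed padding queue, and the secondary trips are precisely those visiting the anchor. Each kind therefore recurs at intervals $P+O(\Omega^2)$.

Let $D_k$ be the times at which the server reaches that padding queue, with $D_{-1}$ the first one more than $10P$ into the window. Let $Y_k$ be the set omitted by the corresponding trip. Any three consecutive sets have distinct phases, because a driver's gaps exceed $7P$.

By Lemma 3.2(b), some queue lies in $Y_k\setminus Y_{k-1}$. It is visited in primary trip $k-1$, and next at time $D_k+O(\Omega^2)$, necessarily in a secondary trip. Hence the two kinds of trip occur in pairs. Each data queue is visited exactly once in each pair, since its gaps are $P+O(\Omega^2)$. Let $e_k$ be the start time of the secondary trip in pair $k$ minus that of the primary trip. Then

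$$1-3\delta\le|e_k|=O(\Omega^2).$$

**Step 5: The cost of displacement.** Call $k=1,\dots,\Omega^2$ the *steps* of a regular window, and call the data gaps between pairs $k-1$ and $k$ *covered*. Put $\omega_k=D_k-D_{k-1}-P$, $y_{i,k}=\mathbf 1\{i\in Y_k\}$ and $q_k=|Y_k\setminus Y_{k-1}|\ge q$. A covered gap satisfies

$$G_i-P=\omega_k+e_ky_{i,k}-e_{k-1}y_{i,k-1}+O(b).\tag{11}$$

Squaring and summing over $I$ gives, up to $O(\delta)$,

$$m\omega_k^2+2s\omega_k(e_k-e_{k-1})+(s-q_k)(e_k-e_{k-1})^2+q_k(e_k^2+e_{k-1}^2).$$

Here $m\ge2s^2+1$, and $s-q_k\ge1$ because of the anchor. Also $e_k^2\ge1-6\delta+(|e_k|-1)^2$. It follows that $\sum_{i\in I}(G_i-P)^2\ge2q+X_k-O(\delta)$, where

$$X_k=\omega_k^2+\tfrac12(e_k-e_{k-1})^2+(|e_{k-1}|-1)^2+\mathbf 1\{q_k>q\}.$$

By (10), steps occur at rate $(1-O(\Omega^{-2}))/P$. Comparing with (8) gives

$$\langle\mathcal D\rangle\ge(2q-O(\Omega^{-2}))u,\tag{12}$$

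$$P\langle X_k\rangle_{\rm steps}+P\langle(G-P)^2\rangle_{\text{uncovered data gaps}}=O(1/\Omega).\tag{13}$$

**Step 6: The fluctuation term.** Write $y_k=y_{o,k}$ and $\chi_k=\operatorname{sgn}e_{k-1}$. By (11), a covered gap of $o$ has $G-P=\chi_k(y_k-y_{k-1})+O(\sqrt{X_k}+b)$. Since $P\langle\xi^2\rangle_o\le1$, the Cauchy–Schwarz inequality and (13) give

$$P\langle\xi(G-P)\rangle_o=P\langle\xi\chi_k(y_k-y_{k-1})\rangle_{\rm steps}+O(\Omega^{-1/2}).\tag{14}$$

Regularity depends on the future, so we now pass to adapted variables defined in every window. Cap $D_{-1}$ at $12P$ after the start of the window, which has no effect in a regular window. For $k\ge-1$ define the stopping times

$$T_k=D_{-1}+(k+1)P+\Omega^5,$$

and let $\mathcal F_k$ be the history up to $T_k$. In a regular window, $D_k-D_{-1}=(k+1)P+O(\Omega^4)$, so pair $k$ lies in $[T_k-2\Omega^5,T_k]$. In every window, read $Y_k$ and $\chi_{k+1}$ from the trips in that interval. Use the defaults $\emptyset$ and $1$ if it does not contain a pair of the form described in Step 4. These variables are $\mathcal F_k$-measurable.

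Let $\eta_k$ be $\chi_k$ times the standardized number of arrivals at $o$ in $(T_{k-1},T_k]$. By the Berry–Esseen theorem, it satisfies the hypotheses of Lemma 3.2(d) with $\sigma=O(\sigma_o)$.

In a regular window, $|\chi_k\xi-\eta_k|$ is bounded by the oscillations of the standardized arrival martingale over $[T_j-2\Omega^5,T_j]$ for $j=k-1,k$. For $k\ge1$ these intervals begin at stopping times, so Doob's inequality bounds the mean oscillations by $O(\sqrt{\Omega^5/P})$. Including the irregular windows changes the average by $O(1/\Omega)$, by (10) and the Cauchy–Schwarz inequality. Finally, $\mathbb E[\eta_ky_{k-1}]=0$. Thus (14) equals, up to $O(\Omega^{-1/2})$, the average of $\mathbb E[\eta_ky_k]$ over all windows and all $1\le k\le\Omega^2$.

Split these indices into blocks of length $KL$. A block, together with its two preceding sets, is an exact run unless it is first in its window, lies in an irregular window, or involves a step with $X_k\ge1$. By (10) and (13), the failure probability averaged over blocks is $O(KL/\Omega)$. Lemma 3.2(d) and Jensen's inequality yield

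$$P\langle\xi(G-P)\rangle_o\ge-\frac\kappa L+\frac1{25K^2L}-O\big(\sqrt{KL/\Omega}\big).$$

Substituting this and (12) into (9) gives

$$\hat g\ge g_1+8\gamma-O\big(u\sqrt{KL}\,\Omega^{-3/2}\big).$$

Since $T'\ge(1-b)T$, this proves (6) when $C_0$ is large.

**Step 7: Discrete time.** Take $n=\lceil(1+b)T/\Delta\rceil$. We may assume that $J_n^\theta(\mathbf x)\le2$, so $f(\mathbf x_k)\le2n+k\max_ic_i$ for all $k$. In (1), the terms with $k<n$ total at most $\Delta nJ_n^\theta(\mathbf x)$. The others total at most $1$, by the Chernoff bound for $\Pi$. Hence (6) gives

$$J_n^\theta(\mathbf x)\ge g_1+7\gamma-O(b)\ge g_1+6\gamma .\qquad\square$$
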